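# On the Implicit Exploration Bonus of Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural critic trained for finitely many steps never fully forgets its random initialization. We determine what this remainder does to Q-learning. The setting is a finite-width two-layer ReLU critic, initialized once and trained by SGD on the exploratory transitions of an $\varepsilon$-greedy policy, in an arbitrary horizon-$H$ MDP with Lipschitz rewards and transition densities in dimension $d\ge3$.

We first prove a quantitative limit law. Across nearby states, the Bellman errors of the different actions are distributed as independent centered Gaussians. Their standard deviation is proportional to $\mathcal N(x)^{-3/(2d+2)}$, where $\mathcal N$ is the accumulated training density. The maximum in the TD target turns these errors into a count-based exploration bonus.

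We then show that this bonus suffices for deep exploration. With suitable reward scaling and $A$ actions, average regret falls to $\epsilon$ within $(HA/\epsilon)^{\mathcal O(d^2)}$ episodes, for fixed dimension and Lipschitz constant. The algorithm has no explicit bonus, ensemble, reset, regularizer or optimistic initial value, and one typical initialization works for every MDP in the class. With a zero-output initialization, the same algorithm can need $2^{\Omega(H)}$ episodes.

## 1 Introduction

Deep Q-learning (Riedmiller, 2005; Mnih et al., 2015) fits a network to targets computed from a network that is still being trained. Analyses usually treat the error in these targets as a cost, and seek to make it small. Under that view, $\varepsilon$-greedy exploration is inefficient. An accurate critic that has seen no reward predicts zero, so the agent must find its first reward by chance, which can take time exponential in the horizon (Osband et al., 2019; Dann et al., 2022).

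Li, Zhang, Zou and Zhang (2026) recently showed that inaccurate targets can already carry useful information. In their signed-action MDPs, action values $c\pm\beta g(x)$ have maximum $c+\beta|g(x)|$, and this rectified term supervises an earlier stage that has no reward. In their model $g$ comes from a reward that is observed in every episode, the initial output is cancelled by pairing neurons, and uniform actions already cover the state space.

The maximum, however, rectifies any function, including one that is pure error. This leads to our question:

> *What signal do the errors of a neural critic create in its own TD targets, and can that signal guide the agent before any reward is seen?*

We answer it in the wide-network regime, for all MDPs with Lipschitz densities. There are three contributions.

- **The law of an imperfect critic.** We identify the distribution of the Bellman error along the actual SGD trajectory, under adaptive data and changing targets. It is locally Gaussian, centered and independent across actions, with an explicit variance (Theorem 5.2).
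- **The signal in imperfect targets.** As a consequence, neural Q-learning performs a soft Bellman backup whose temperature is a negative power of a pseudo-count (Corollary 5.4).
- **Deep exploration from one initialization.** This temperature gives small regret, and reward-free coverage, in a number of episodes polynomial in $H$ (Theorem 5.6). Cancelling the initial output makes the cost exponential (Proposition 5.7).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $D=d+1$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Sobolev space of order $s$ on $\mathbb R^d$ is $H^s$. Positive constants $c,C$ depend only on $d$ and may change between lines, as do the constants in $O(\cdot)$. In exponents, $\mathcal O$ hides an absolute constant.

## 2 Related Work

**Myopic exploration.** Dann et al. (2022) bound the cost of $\varepsilon$-greedy fitted Q-iteration through a gap that can be as small as $(\varepsilon/A)^{H/2}$. Liu et al. (2022) treat neural critics on smooth MDPs, with worst-case regret no better than $\widetilde{\mathcal O}(T^{(H+1)/(H+2)})$. Both assume a regression oracle, and both bounds require exponentially many episodes on sparse-reward problems. Singh et al. (2026) bound the regret of tabular Q-learning without optimism. We replace the oracle by SGD and show that its errors remove the exponential dependence on $H$.

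**Optimism and random value functions.** Efficient exploration is known with explicit bonuses (Yang et al., 2020) and with repeatedly resampled perturbations (Osband et al., 2019; Ishfaq et al., 2021). Those rates are much better than ours.

The closest idea is due to Osband et al. (2018). They add fixed random networks to the members of an ensemble, and remark that the expected maximum is then positive at unseen states. Burda et al. (2019) use the unlearned part of a random network as an explicit bonus. Dauparas et al. (2018) observe implicit exploration by greedy deep Q-learning in experiments. To our knowledge, no earlier theorem gives deep exploration from the symmetric initialization of a single critic that is never reset.

**Overestimation.** Thrun and Schwartz (1993) explain overestimation by postulating independent centered errors across actions. This bias motivates Double Q-learning (van Hasselt, 2010), and Lan et al. (2020) note that it can sometimes help. Theorem 5.2 derives the postulated error model from the training dynamics and computes its variance.

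**Wide networks.** We use tangent-kernel linearization (Jacot et al., 2018; Chizat et al., 2019) and the spline form of ReLU kernels (Bach, 2023). Chen et al. (2024) show that the roughness of the initial function harms supervised learning. Our local analysis is a dynamic analogue of the equivalent kernel of Silverman (1984). From Li et al. (2026) we take the comparison of SGD with a kernel recursion driven by the realized targets. The regret argument uses the absorbing-state comparison of R-max (Brafman and Tennenholtz, 2002) and a potential as in Xie et al. (2023).

## 3 Preliminaries

### 3.1 Episodic Markov Decision Processes

States lie in $\mathcal X=[-\frac12,\frac12]^d$ with $d\ge3$. There are $A\ge2$ actions and $H$ stages. The first state has density $p_0$. At stage $h$ the agent receives $r_h(x,a)\ge0$ and, if $h<H$, moves according to the density $p_h(\cdot\mid x,a)$.

Write $P_hv(x,a)=\int v(x')p_h(x'\mid x,a)\,dx'$ and $\mathcal T_hv=r_h+P_hv$, with all values at stage $H+1$ equal to zero. We assume that the optimal values satisfy $V_h^\star\le1$. Let $J(\pi)$ be the expected return of $\pi$ and $J^\star$ its maximum. The regret $\mathrm{Reg}_T$ is the sum of $J^\star-J(\pi)$ over the policies used in $T$ episodes.

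### 3.2 Data Model: Lipschitz Densities

**Condition 3.1 (Smooth stochastic MDP).** For some $L\ge1$, the densities $p_0$ and $p_h$ are bounded by $L$. The functions $p_0(x)$, $r_h(x,a)$ and $p_h(x'\mid x,a)$ are $L$-Lipschitz in each state argument.

Densities may vanish. The class therefore contains combination locks, in which uniform actions find a reward with probability $2^{-H}$ (Proposition 5.7).

### 3.3 Neural Critic

Each stage has its own critic $Q_{\theta_h}=\alpha f_{\theta_h}$, where $\alpha>0$ is a fixed output scale and
$$
f_\theta(x,a)=c_a+\frac1{\sqrt m}\sum_{i=1}^mU_{a,i}\,\mathrm{ReLU}(w_i^\top x+b_i).
$$
Initially $c_a=0$. The remaining parameters are independent: $U_{a,i}$ is a random sign, $w_i$ is uniform on the unit sphere, and $b_i$ is uniform on $[-\sqrt d,\sqrt d]$. All parameters are trained, with $\mathrm{ReLU}'(0)=0$. Neurons are not paired, so the initial output is a nonzero function with a symmetric law.

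## 4 Temporal Difference Learning

We study $\varepsilon$-greedy fitted Q-iteration in which each regression is replaced by $S$ warm-started SGD steps. Let $\mathrm{clip}$ be the projection onto $[-B,B]$, where $B$ is the absolute constant of Lemma B.7.

> **Algorithm 1: $\varepsilon$-greedy neural Q-learning**
>
> Initialize the critics $Q_{h,0}$ once. For rounds $j=1,\dots,K$:
>
> 1. Collect $n$ episodes. At stage $h$, draw a flag $\chi\sim\mathrm{Bernoulli}(\varepsilon)$. Act uniformly if $\chi=1$. Otherwise act greedily for $Q_{h,j-1}$, breaking ties by the smallest index. Append $(x,a,\chi,r,x')$ to the stage-$h$ buffer.
> 2. Set $v_{H+1,j}=0$. For $h=H,\dots,1$, take $S$ SGD steps of size $\eta$ on the loss (4.1), starting from the current $\theta_h$. Call the result $Q_{h,j}$ and set $v_{h,j}=\mathrm{clip}(\max_aQ_{h,j}(\cdot,a))$.

### 4.1 Collection and Replay

Buffers are never emptied, and $T=Kn$. Let $\nu_{h,j}$ be the stage-$h$ state density in round $j$, given the past. Define the buffer density and the accumulated training density by
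$$
\mu_{h,j}=\frac1j\sum_{i\le j}\nu_{h,i},\qquad \mathcal N_{h,j}=\frac1K\sum_{i\le j}\mu_{h,i}.
$$
All three functions are bounded by $L$ and are $L$-Lipschitz. The algorithm never computes them.

### 4.2 The Neural TD Update

Each step draws $n$ records uniformly, with replacement, from the stage-$h$ buffer. It differentiates
$$
\widehat L(\theta_h)=\frac1{2n}\sum_{i=1}^n\frac{A\chi_i}{\varepsilon}\left(f_{\theta_h}(x_i,a_i)-\frac{r_i+v_{h+1,j}(x_i')}{\alpha}\right)^2. \tag{4.1}
$$
Thus $1/\alpha$ acts as a reward scale. As in Li et al. (2026), the critic is trained only on uniformly chosen actions. Here, however, the states are reached by the learned policy.

Denote the mean target and the Bellman error by
$$
y_{h,j}=\mathcal T_hv_{h+1,j},\qquad e_{h,j}=Q_{h,j}-y_{h,j}.
$$
The function $y_{h,j}$ takes values in $[-B,B+1]$ and is $(B+1)L$-Lipschitz in $x$.

## 5 Theoretical Analysis

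We first give the law of $e_{h,j}$ (Section 5.1). We then compute the supervision that it sends to the preceding stage (Section 5.2) and derive the regret bound (Section 5.3).

### 5.1 The Law of an Imperfect Critic

**Condition 5.1 (Training configuration).** Fix $\beta>0$. Let $\Lambda$ be an integer that is at least a sufficiently large constant depending on $d$, and at least each of $H$, $A$, $(B+1)L$, $K$, $1/\varepsilon$, $\beta$ and $1/\beta$. Put $\ell=\Lambda^{-300}$ and
$$
\alpha=\beta\ell^{-3/2},\qquad S=\Big\lceil\frac{6d\,\ell^{-D}}K\Big\rceil,\qquad \eta=\frac{\ell^{-D}}{KS},\qquad m=\ell^{-30D},\qquad n=m^{10}.
$$

The length $\ell$ is the spatial resolution reached by training. We have not optimized the numerical exponents.

**Theorem 5.2 (Gaussian law of the Bellman error).** Assume Condition 5.1. There is a set of *regular* initializations, of probability at least $1-1/\Lambda$, that depends only on $(d,H,A,K,\Lambda)$. Fix a regular initialization and any MDP satisfying Condition 3.1. Define
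$$
\sigma_{h,j}(x)=c_d\,\beta\,\big[(1+\|x\|^2)\,\mathcal N_{h,j}(x)\big]^{-\frac3{2(d+1)}}\in(0,\infty], \tag{5.1}
$$
where $c_d>0$ is specified in Lemma B.2.

With probability at least $1-1/\Lambda$ over episodes and minibatches,
$$
\left|\int\phi(x)\Big[\mathbf 1\{e_{h,j}(x,a)\le z_a(x)\ \forall a\}-\prod_a\Phi\Big(\frac{z_a(x)}{\sigma_{h,j}(x)}\Big)\Big]\mu_{h,j}(x)\,dx\right|\le\frac1\Lambda \tag{5.2}
$$
holds simultaneously for all $h,j$ and all $\Lambda$-Lipschitz functions $\phi:\mathcal X\to[-1,1]$ and $z_1,\dots,z_A:\mathcal X\to\mathbb R$.

**Remark 5.3 (Where the randomness comes from).** The average in (5.2) is over states, for one trained network. The error oscillates so quickly that a random state sees it as a fresh Gaussian vector. The MDP may even be chosen after the initial weights have been revealed. This distinguishes the mechanism from posterior sampling.

### 5.2 Supervision Created by Imperfect Targets

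For $y\in\mathbb R^A$ and independent standard normal variables $Z_a$, define
$$
\mathrm{smax}_\sigma(y)=\mathbb E\,\mathrm{clip}\big(\max_a\{y_a+\sigma Z_a\}\big).
$$
At $\sigma=\infty$ we take the limit.

**Corollary 5.4 (Count-based soft backup).** Work on the event of Theorem 5.2. For every $W\ge1$ and every $L$-Lipschitz function $p$ with $0\le p\le W\mu_{h,j}$,
$$
\left|\int p(x)\Big[v_{h,j}(x)-\mathrm{smax}_{\sigma_{h,j}(x)}\big(y_{h,j}(x,\cdot)\big)\Big]dx\right|\le\frac{6BLW}\Lambda .
$$

**Remark 5.5 (The implicit bonus).** The preceding stage sees $v_{h,j}$ only through integrals against transition densities. Wherever the buffer covers these densities, it therefore sees a soft value at temperature $\sigma_{h,j}$. For two actions with equal mean targets, the increase before clipping is
$$
\frac{\sigma_{h,j}(x)}{\sqrt\pi}\ \propto\ \big[(1+\|x\|^2)\,\mathcal N_{h,j}(x)\big]^{-3/(2d+2)}.
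$$
It is present even when all rewards vanish. The initialization and the clipping are both symmetric, and the positive sign comes from the maximum.

### 5.3 Regret Analysis

**Theorem 5.6 (Deep exploration).** Let $N$ be an integer that is at least $H$, $A$, $L$ and a sufficiently large constant depending on $d$. Use Condition 5.1 with
$$
K=N^5,\qquad\varepsilon=N^{-3},\qquad\beta=N^{-18},\qquad\Lambda=N^{17D}.
$$
The number of episodes $T$, the width and the number of SGD steps are then $N^{\mathcal O(d^2)}$. For every regular initialization and every MDP satisfying Condition 3.1, with probability at least $1-1/\Lambda$,
$$
\mathrm{Reg}_T\le T/N .
$$
If all rewards are zero, then on the same event the buffer covers every policy:
$$
\sup_\pi\ \mathbb P_\pi\big\{\mu_{h,K}(X_h)<N^{-13D-10}\text{ for some }h\big\}\le1/N .
$$

**Proposition 5.7 (A zero initial output fails).** Replace the initialization by any initialization with zero output, such as the paired one of Li et al. (2026). For any hyperparameters and any $T\le2^{H-1}$, there is an MDP satisfying Condition 3.1, with $A=2$ and an absolute constant $L$, on which $\mathbb E\,\mathrm{Reg}_T\ge T/2$.

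**Remark 5.8 (Scope).** Theorem 5.6 and Proposition 5.7 separate polynomial from exponential dependence on $H$ at each fixed $d$. The polynomial is far too large to guide practice.

The analysis is in the tangent-kernel regime, and targets are held fixed for $S$ steps. It also needs the flags in (4.1), which make the training density of every action equal to the Lipschitz function $\mu_{h,j}$. We make no claim for a loss that includes greedy transitions without reweighting.

## 6 Conclusion

SGD learns smooth Bellman targets long before it forgets the fine structure of its initial function, and it forgets that structure most slowly where data are scarce. We computed the law of what remains. The maximum in the TD target converts it into a count-based bonus, which is enough for $\varepsilon$-greedy neural Q-learning to explore every MDP with Lipschitz densities in time polynomial in the horizon. Sharp rates, training on greedy transitions, and networks outside the kernel regime remain open.

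## A Proof Sketch of Theorem 5.2

After linearization, the critic is a sum $q+g$. The part $q$ starts at zero and follows the targets, which are Lipschitz and are learned accurately. The part $g$ starts at the initial function and is trained toward zero. Hence $e\approx g$.

Near a point $x$, the tangent kernel acts as a Fourier multiplier proportional to $(1+\|x\|^2)\|\omega\|^{-D}$. Training should therefore multiply frequency $\omega$ of the initial function by $\exp(-\tau\|\omega\|^{-D})$, where $\tau\propto\ell^{-D}(1+\|x\|^2)\mathcal N(x)$. We justify this by applying the filter to the recursion and running its parameter backward in time.

The filter keeps only the neurons whose kink passes within about $s=\tau^{-1/D}$ of $x$. They form a fraction of order $s$, and each contributes a term of size $s/\sqrt m$. The remainder thus has standard deviation of order $\alpha s^{3/2}$, which is (5.1). Each neuron affects only a thin slab, so spatial averages concentrate for a single initialization.

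## B Formal Proofs

### B.1 Technical Lemmas

Assume Condition 5.1 throughout. Note that $\eta\le1/(6d)$, $\eta KS=\ell^{-D}$ and $KS\le C\ell^{-D}$. Put
$$
\rho=\Lambda^{-100},\qquad\underline\tau=\Lambda^{-30}\ell^{-D},\qquad\bar s=\underline\tau^{-1/D}\le\Lambda^{-292}.
$$
Partition $\mathcal X$ into cubic *cells* of side $\rho$.

The expected tangent kernel at initialization is $k(x,x')\mathbf 1\{a=a'\}$, where $k=1+k_1+(1+x^\top x')k_0$ and
$$
k_0=\mathbb P\{w^\top x+b>0,\ w^\top x'+b>0\},\qquad
k_1=\mathbb E\,\mathrm{ReLU}(w^\top x+b)\,\mathrm{ReLU}(w^\top x'+b).
$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$.

**Lemma B.1 (Tangent kernel).** On $\mathcal X$ we have $k(x,x)\le3d$ and
$$
k(x,x')=k_{\rm poly}(x,x')-c_0(1+x^\top x')\|x-x'\|+c_1\|x-x'\|^3, \tag{B.1}
$$
where $c_0>0$ and $k_{\rm poly}$ is a polynomial of degree at most three. Every $F\in H^{D/2}$ satisfies $\|F|_{\mathcal X}\|_{\mathcal H}\le C\|F\|_{H^{D/2}}$.

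We extend $k$ to $\mathbb R^d\times\mathbb R^d$ by (B.1). Define a signed measure $\Gamma_\tau=\delta_0-\Pi_\tau$ and a function $\Psi_\tau=-\partial_\tau\Gamma_\tau$ by their Fourier transforms:
$$
\widehat\Gamma_\tau(\omega)=e^{-\tau\|\omega\|^{-D}},\qquad\widehat\Psi_\tau(\omega)=\|\omega\|^{-D}e^{-\tau\|\omega\|^{-D}}.
$$
Let $\mathcal E(x)=\bar s(1+\|x\|/\bar s)^{-M}$, where $M$ is a large constant depending only on $d$. Then $\|\mathcal E\|_{L^1}\le C/\underline\tau$.

**Lemma B.2 (High-pass filters).** Let $\tau\ge\underline\tau$ and $s=\tau^{-1/D}$.

1. $|\Psi_\tau|\le C\mathcal E$, $|\partial_\tau\Psi_\tau|\le C\mathcal E/\underline\tau$ and $|\Pi_{\underline\tau}|\le C\underline\tau\,\mathcal E$.
2. There is $\kappa>0$, depending only on $d$, such that for $x'\in\mathcal X$,
$$\big|(\Gamma_\tau*k(\cdot,x'))(x)-\kappa(1+\|x'\|^2)\Psi_\tau(x-x')\big|\le C\bar s\,\mathcal E(x-x').$$
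3. There is a nonzero, bounded, rapidly decaying function $\psi$ on $\mathbb R$ such that, for unit $w$,
$$(\Gamma_\tau*\mathrm{ReLU}(w^\top\cdot+b))(x)=s\,\psi\big((w^\top x+b)/s\big).$$

We set $\varsigma^2=\|\psi\|_{L^2}^2/(2\sqrt d)$ and $c_d=\varsigma\kappa^{-3/(2D)}$.

For an initial network $f_0$, let $G_\tau(x,a)=(\Gamma_\tau*f_0(\cdot,a))(x)/(\varsigma s^{3/2})$. Let $\mathcal G$ be the finite set of numbers $\underline\tau+i\rho\ell^{-D}/K$, with $i=0,1,\dots$, that do not exceed $\Lambda^2\ell^{-D}$.

**Definition B.3 (Regular initialization).** An initialization is regular if the initial network $f_0$ of every stage has the following properties.

- **(R1)** For each $a$, some $F\in H^{D/2}$ satisfies $\|f_0(\cdot,a)-F\|_{L^2(\mathcal X)}^2+\ell^D\|F\|^2_{H^{D/2}}\le\Lambda^5\ell^3$.
- **(R2)** On $\mathcal X$, $|f_0|\le\Lambda^5$, and the tangent kernel is uniformly within $m^{-1/3}$ of its expectation. At each $x\in\mathcal X$, at most $2m^{2/3}$ neurons satisfy $|w_i^\top x+b_i|\le m^{-1/3}$.
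- **(R3)** For every cell $I$, every $\tau\in\mathcal G$ and every $z\in\mathbb R^A$,
$$\Big|\frac1{|I|}\int_I\mathbf 1\{G_\tau(x,a)\le z_a\ \forall a\}\,dx-\prod_a\Phi(z_a)\Big|\le\Lambda^{-2}.$$

**Lemma B.4 (Typical initializations).** The initialization is regular with probability at least $1-1/\Lambda$.

Now fix a stage and an action, and suppress both. Write $\|\cdot\|_j$ for the $L^2(\mu_j)$ norm, and let $\mathcal K_jf=\int k(\cdot,x')f(x')\mu_j(x')\,dx'$. Step $t\in\{0,\dots,KS-1\}$ belongs to round $j(t)=\lfloor t/S\rfloor+1$. Using the realized densities and targets, define
$$
\begin{aligned}
g_0&=\alpha f_0,& g_{t+1}&=g_t-\eta\mathcal K_{j(t)}g_t,\\
q_0&=0,& q_{t+1}&=q_t-\eta\mathcal K_{j(t)}(q_t-y_{j(t)}).
\end{aligned}
$$

**Lemma B.5 (Reference dynamics).** For a regular initialization, the following hold on every run.

1. Any product of consecutive operators $\mathrm{Id}-\eta\mathcal K_{j(t)}$ has norm at most $C\ell^{-D/2}$ for the supremum norm on $\mathcal X$.
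2. $\frac1{KS}\sum_t\|g_t\|_{j(t)}^2\le C\Lambda^8$, $\ \|g_{jS}\|_j\le C\Lambda^5$ and $\|\mathcal K_jg_{jS}\|_{\mathcal H}\le C\Lambda^5\ell^{D/2}$.
3. $\|q_t\|_{\mathcal H}\le C\Lambda^2\ell^{1-D/2}$ and $\|q_{jS}-y_j\|_j\le C\Lambda^3\ell$.

**Lemma B.6 (Tracking SGD).** Fix a regular initialization. With probability at least $1-1/\Lambda$, we have $\|Q_{h,j}(\cdot,a)-g_{jS}-q_{jS}\|_\infty\le\ell$ for all $h,j,a$.

**Lemma B.7 (The soft maximum is optimistic).** There are absolute constants $B,\sigma_*$ such that, whenever all $y_a\ge-B$,
$$
\mathrm{smax}_\sigma(y)\ge\min\{1,\max_ay_a\}\ \text{ for all }\sigma>0,\qquad\mathrm{smax}_\sigma(y)\ge1\ \text{ for }\sigma\ge\sigma_*.
$$

### B.2 Proofs of the Main Results

#### Proof of Theorem 5.2

Work on the event of Lemma B.6, and fix $h,j$. In Steps 1–3, also fix an action.

**Step 1: localization.** Let $I^+$ be the $\rho$-neighborhood of a cell $I$. Call $I$ *good* if $I^+\subset\mathcal X$ and $\mu_j\ge\Lambda^{-2}$ on $I^+$. Let $\mathcal X_g$ be the union of the good cells. Since $\mu_j$ is bounded by $L$ and is $L$-Lipschitz, the other cells have total $\mu_j$-mass at most $C\Lambda^{-2}$.

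Extend each $\mu_i$ by zero, and extend $g_t$ to $\mathbb R^d$ through its recursion. By (R2), Lemma B.5(1) and (B.1), $|g_t(x)|\le\ell^{-C}(1+\|x\|)^3$. Since $\bar s/\rho\le\ell^{1/2}$, we can fix $M$ so large that
$$
\int_{\|x-x'\|>\rho}\mathcal E(x-x')\,|g_t(x')|\,dx'\le\ell^{3D}\qquad(x\in\mathcal X). \tag{B.2}
$$

Put $\lambda_i(x)=\kappa(1+\|x\|^2)\mu_i(x)$. For a good cell, let $\lambda_{i,I}$ be $\min_{I^+}\lambda_i$ rounded down to a multiple of $\rho$. On $I^+$,
$$
0\le\lambda_i-\lambda_{i,I}\le C\min\{\mu_i,L\rho\}\le C\sqrt{L\rho\,\mu_i}. \tag{B.3}
$$
The factor $\sqrt{\mu_i}$ matters: the cell may be unvisited in an early round, when $g_t$ is still very large there.

**Step 2: high frequencies.** For a good cell and $0\le t\le jS$, set
$$
\tau_t=\underline\tau+\eta\sum_{t\le t'<jS}\lambda_{j(t'),I}.
$$
Then $\tau_{jS}=\underline\tau$ and $\tau_0\in\mathcal G$. Let $i=j(t)$. By Lemma B.2(1) and (2),
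$$
\Gamma_{\tau_{t+1}}-\Gamma_{\tau_t}=\eta\lambda_{i,I}\Psi_{\tau_{t+1}}+O\big(\eta\lambda_{i,I}^2\,\mathcal E/\underline\tau\big),
$$
$$
\Gamma_{\tau_{t+1}}*(g_{t+1}-g_t)=-\eta\,\Psi_{\tau_{t+1}}*(\lambda_ig_t)+O\big(\eta\bar s\,\mathcal E*(\mu_i|g_t|)\big).
$$
Convolve the first identity with $g_t$ and add the second. For $x\in I$, this gives
$$
\big|\Gamma_{\tau_{t+1}}*g_{t+1}-\Gamma_{\tau_t}*g_t\big|(x)\le C\eta\int\mathcal E(x-x')\Big[|\lambda_i-\lambda_{i,I}|+\bar s\mu_i+\frac{\lambda_{i,I}^2}{\underline\tau}\Big](x')\,|g_t(x')|\,dx'.
$$
On $I^+$ the bracket is at most $C\sqrt{L\rho\,\mu_i}$, by (B.3) and $\lambda_{i,I}\le C\mu_i\le CL$. Outside $I^+$ it is at most $C\Lambda$, and (B.2) applies. The right side is therefore at most
$$
C\eta\sqrt{L\rho}\ \big(\mathcal E*(\sqrt{\mu_i}\,|g_t|)\big)(x)+\ell^{2D}.
$$
This bound does not depend on the cell.

Define $\tilde g=\Gamma_{\tau_0}*g_0$ on each good cell, using that cell's $\tau_0$. Sum over $t$, and apply Young's inequality, Cauchy–Schwarz and Lemma B.5(2):
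$$
\|\Gamma_{\underline\tau}*g_{jS}-\tilde g\|_{L^2(\mathcal X_g)}\le C\sqrt{L\rho}\,\frac{\ell^{-D}}{\underline\tau}\,\Lambda^4+C\ell^D\le C\Lambda^{-15}. \tag{B.4}
$$

**Step 3: low frequencies.** Write $g=g_{jS}$ and $\Pi=\Pi_{\underline\tau}$. Since $|\widehat\Pi(\omega)|\le\min\{1,\underline\tau\|\omega\|^{-D}\}$, Lemma B.1 gives $\|\Pi*u\|_{\mathcal H}\le C\sqrt{\underline\tau}\,\|u\|_{L^2}$. Because $\Pi$ is even,
$$
\int u\cdot\big(\Pi*(\mu_jg)\big)=\langle\Pi*u,\mathcal K_jg\rangle_{\mathcal H}.
$$
Duality and Lemma B.5(2) now yield
$$
\|\Pi*(\mu_jg)\|_{L^2}\le C\sqrt{\underline\tau}\,\Lambda^5\ell^{D/2}=C\Lambda^{-10}.
$$
On a good cell let $\mu_I=\min_{I^+}\mu_j\ge\Lambda^{-2}$. The argument for (B.3), together with (B.2), gives
$$
|\mu_I\,\Pi*g-\Pi*(\mu_jg)|\le C\sqrt{L\rho}\ \underline\tau\,\mathcal E*(\sqrt{\mu_j}\,|g|)+\ell\quad\text{on }I.
$$
The right side has $L^2(\mathcal X)$ norm at most $C\Lambda^{-44}$. Hence $\|\Pi*g\|_{L^2(\mathcal X_g)}\le C\Lambda^{-8}$. Since $g=\Gamma_{\underline\tau}*g+\Pi*g$, (B.4) gives $\|g-\tilde g\|_{L^2(\mathcal X_g)}\le C\Lambda^{-8}$.

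Add the errors in Lemmas B.5(3) and B.6, and sum over actions. We obtain
$$
\int_{\mathcal X_g}\max_a|e_{h,j}-\tilde g|^2\,\mu_j\le C\Lambda^{-14}.
$$
So $\max_a|e_{h,j}-\tilde g|\le\Lambda^{-5}$ on $\mathcal X_g$, outside a set of $\mu_j$-mass at most $C\Lambda^{-4}$.

**Step 4: the distribution.** On a good cell, $\tilde g=\sigma_IG_{\tau_0}$ with $\sigma_I=\beta\varsigma(\ell^D\tau_0)^{-3/(2D)}$. For $x\in I$, the number $\kappa(1+\|x\|^2)\mathcal N_{h,j}(x)$ lies in $[c\Lambda^{-3},C\Lambda]$. By (B.3), it differs from $\ell^D\tau_0$ by at most $C\Lambda^{-30}$. Therefore
$$
\sigma_I/\sigma_{h,j}(x)=1+O(\Lambda^{-27}),\qquad\sigma_I\ge c\Lambda^{-2}.
$$
Let $x_I$ be the center of $I$. The functions $\phi\mu_j$ and $z_a$ vary by at most $C\Lambda^2\rho$ on $I$. Off the exceptional set of Step 3, the indicator in (5.2) lies between the two indicators
$$
\mathbf 1\{\sigma_IG_{\tau_0}(x,a)\le z_a(x_I)\pm2\Lambda^{-5}\ \ \forall a\}.
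$$
By (R3), their averages over $I$ are within $\Lambda^{-2}+2A\Lambda^{-5}/\sigma_I\le C\Lambda^{-2}$ of $\prod_a\Phi(z_a(x_I)/\sigma_I)$. Because $\Phi'(z)$ and $z\Phi'(z)$ are bounded, this product is within $C\Lambda^{-2}$ of the product in (5.2), throughout $I$.

Multiply by $\phi\mu_j$, sum over good cells, and add the discarded masses. The left side of (5.2) is at most $C\Lambda^{-2}\le1/\Lambda$. $\square$

#### Proof of Corollary 5.4

Suppress $h,j$. Put $\xi=2L/\Lambda$ and $\phi=p/(W(\mu+\xi))$. Then $0\le\phi\le1$, the Lipschitz constant of $\phi$ is at most $2L/\xi=\Lambda$, and $0\le p-W\phi\mu\le W\xi$. Moreover,
$$
v(x)=B-\int_{-B}^B\mathbf 1\{e(x,a)\le z-y(x,a)\ \forall a\}\,dz.
$$
The same formula, with $\prod_a\Phi((z-y_a)/\sigma)$ as integrand, gives $\mathrm{smax}_\sigma(y)$. Apply (5.2) for each $z$. The total error is at most $2BW/\Lambda+2BW\xi\le6BLW/\Lambda$. $\square$

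#### Proof of Theorem 5.6

Work on the event of Theorem 5.2. Put $\vartheta=N^{-13D-5}$ and $W=AL/(\varepsilon\vartheta)\le N^{13D+10}$. With this $W$, the error in Corollary 5.4 is at most $CN^{-5}$.

**Step 1: optimism.** Fix a round $j$ and suppress it. Define a comparison value by backward induction:
$$
V_h^\dagger(x)=\begin{cases}1,&\mu_h(x)<\vartheta,\\ \min\{1,\max_a\mathcal T_hV^\dagger_{h+1}(x,a)\},&\text{otherwise.}\end{cases}
$$
Since $V_h^\star\le1$, induction gives $V_h^\dagger\ge V_h^\star$.

For $i\le j$ we have $\mu_{h,i}\le K\mu_{h,j}$, so $\mathcal N_h\le K\mu_h$. Where $\mu_h<\vartheta$, formula (5.1) therefore gives $\sigma_h\ge cN^{3/2}\ge\sigma_*$. Lemma B.7 now implies, at every state,
$$
V_h^\dagger-\mathrm{smax}_{\sigma_h}(y_h)\le\mathbf 1\{\mu_h\ge\vartheta\}\,\max_a\big[P_h(V^\dagger_{h+1}-v_{h+1})(\cdot,a)\big]_+. \tag{B.5}
$$
The right side is zero for $h=H$.

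Let $\mathcal P_h$ be the set of $L$-Lipschitz functions $p$ with $0\le p\le\min\{L,W\mu_h\}$ and $\int p\le1$. Put $\Delta_h=\sup_{p\in\mathcal P_h}\int p\,(V_h^\dagger-v_h)$.

Take $h<H$ and $p\in\mathcal P_h$. Let $a(x)$ attain the maximum in (B.5), and let $O$ be the set on which the right side is positive. The integral of that side against $p$ equals $\int p'(V^\dagger_{h+1}-v_{h+1})$, where
$$
p'=\int_Op(x)\,p_h(\cdot\mid x,a(x))\,dx.
$$
This function is $L$-Lipschitz, is bounded by $L$, and has integral at most one. On $O$ we have $p\le L\le(L/\vartheta)\mu_h$. The behavior policy takes every action with probability at least $\varepsilon/A$, so
$$
\mu_{h+1}\ge\frac\varepsilon A\sum_a\int\mu_h(x)\,p_h(\cdot\mid x,a)\,dx.
$$
Hence $p'\le W\mu_{h+1}$, and $p'\in\mathcal P_{h+1}$. In particular, the ratio $W$ does not compound across stages.

Corollary 5.4 gives $\Delta_H\le CN^{-5}$ and $\Delta_h\le\Delta_{h+1}+CN^{-5}$. Since $p_0=\mu_1\in\mathcal P_1$,
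$$
\int p_0V^\dagger_{1,j}\le\int p_0v_{1,j}+CN^{-4}. \tag{B.6}
$$

**Step 2: the cost of optimism.** Let $j<K$, and let $\hat\pi_j$ be greedy for the critics $Q_{h,j}$. Since $y_{h,j}\ge-B$,
$$
v_{h,j}(x)-y_{h,j}(x,\hat\pi_j(x))\le N^{-3}+2B\,\mathbf 1_{E_{h,j}}(x),\qquad E_{h,j}=\{\max_ae_{h,j}>N^{-3}\}.
$$
The stage-$h$ density of $\hat\pi_j$ is at most $(1-\varepsilon)^{-H}\nu_{h,j+1}\le2\nu_{h,j+1}$. Telescoping along an episode gives
$$
\int p_0v_{1,j}-J(\hat\pi_j)\le HN^{-3}+4B\sum_h\int_{E_{h,j}}\nu_{h,j+1}. \tag{B.7}
$$
Since $\nu_{h,j+1}\le L$,
$$
\nu_{h,j+1}\le K\mu_{h,j}+\frac{L\,\nu_{h,j+1}}{j\mu_{h,j}+L}.
$$
By $z\le2\log(1+z)$ on $[0,1]$, the second terms sum over $j$ to at most $2L\log(K+1)$ at every state.

For the first term, apply (5.2) with $\phi=1$ and constant thresholds. Use $\bar\Phi(z)\le1/z$, then $\mathcal N_{h,j}\ge\mu_{h,j}/K$ and Jensen's inequality:
$$
K\int_{E_{h,j}}\mu_{h,j}\le\frac K\Lambda+KAN^3\int\sigma_{h,j}\,\mu_{h,j}\le\frac K\Lambda+CK^2N^4\beta\le CN^{-4}.
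$$
Combining these bounds with (B.6) and (B.7),
$$
\frac1K\sum_{j<K}\Big[\int p_0V^\dagger_{1,j}-J(\hat\pi_j)\Big]\le CN^{-2}. \tag{B.8}
$$

**Step 3: conclusions.** The policy of round $j+1$ has return at least $J(\hat\pi_j)-H\varepsilon$, and the first round contributes at most $T/K$ to the regret. Since $V^\dagger\ge V^\star$, (B.8) gives $\mathrm{Reg}_T\le CT/N^2\le T/N$.

With zero rewards, $\int p_0V^\dagger_{1,j}$ is the largest probability, over all policies, of visiting a state with $\mu_{h,j}<\vartheta$. By (B.8), it is at most $1/N$ for some $j$. The coverage claim follows from $\mu_{h,K}\ge\mu_{h,j}/K$. $\square$

#### Proof of Proposition 5.7

Take Lipschitz densities $p_+$ and $p_-$ that depend only on $x_1$ and are supported on $\{x_1\ge\frac14\}$ and $\{x_1\le0\}$, respectively. For a secret $a^\star\in\{1,2\}^H$, put
$$
u_h(x,a)=\min\{1,4[x_1]_+\}\,\mathbf 1\{a=a_h^\star\}.
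$$
Let $p_0=p_+$ and $p_h(\cdot\mid x,a)=u_hp_++(1-u_h)p_-$. The only reward is $r_H=u_H$. Condition 3.1 holds with an absolute constant $L$. An episode earns one if its actions equal $a^\star$, and zero otherwise.

Until a reward is seen, every residual in (4.1) is zero. The critic does not move, and the law of the actions does not depend on $a^\star$. For uniformly random $a^\star$, the probability of any reward in $T$ episodes is thus at most $T2^{-H}\le\frac12$. The expected total reward is at most $T/2$, so some $a^\star$ gives the claim. $\square$

### B.3 Proofs of the Technical Lemmas

#### Proof of Lemma B.1

Put $u=\sqrt d+w^\top(x+x')/2$ and $\delta=|w^\top(x-x')|/2$. Integrating over $b$ gives
$$
k_0=\frac{\mathbb E_w[u-\delta]}{2\sqrt d}=\frac12-c_0\|x-x'\|,\qquad k_1=\frac{\mathbb E_w[u^3/3-\delta^2u+2\delta^3/3]}{2\sqrt d}.
$$
This proves (B.1). Also $k(x,x)\le1+\frac94d+\frac12(1+\frac d4)\le3d$.

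We use the identity
$$
\|x\|=c\int(1-\cos\omega^\top x)\,\|\omega\|^{-D}d\omega, \tag{B.9}
$$
which follows from rotation invariance and scaling. For a finitely supported signed measure $\xi$ on $\mathcal X$, write $\|\xi\|_k^2=\iint k\,d\xi\,d\xi$ and $\xi_0=\xi-\xi(\mathcal X)\delta_0$. By (B.9), $\|\xi_0\|_{k_0}^2=c\int|\widehat\xi_0|^2\|\omega\|^{-D}d\omega$.

The kernel $k-1-k_0$ is positive semidefinite. Hence $|\xi(\mathcal X)|\le\|\xi\|_k$ and $\|\xi_0\|_{k_0}\le2\|\xi\|_k$. Fourier inversion, Cauchy–Schwarz and $|F(0)|\le C\|F\|_{H^{D/2}}$ give
$$
\Big|\int F\,d\xi\Big|\le C\|F\|_{H^{D/2}}\|\xi\|_k.
$$
By the Riesz representation theorem, this is the claimed bound on $\|F|_{\mathcal X}\|_{\mathcal H}$. $\square$

#### Proof of Lemma B.2

The function $\widehat\Gamma_1$ is smooth and vanishes to infinite order at the origin. The functions $1-\widehat\Gamma_1$, $\widehat\Psi_1$ and $\|\omega\|^{-D}\widehat\Psi_1$ are smooth. They and all their derivatives are integrable, because $D>d$. Their inverse transforms are therefore bounded and rapidly decaying, and $\Gamma_1$ annihilates polynomials.

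The measure $\Gamma_\tau$ is the dilation of $\Gamma_1$ by $s$, and $\Psi_\tau(x)=s\Psi_1(x/s)$. Part 1 follows by scaling, since $s(1+\|x\|/s)^{-M}$ increases with $s$.

For part 2, let $F$ be homogeneous of degree $l\ge1$ and smooth off the origin. Away from the origin, its Fourier transform is smooth and homogeneous of degree $-d-l$. Multiplication by $\widehat\Gamma_1$ removes the singularity at the origin. As above, $\Gamma_1*F$ is bounded and rapidly decaying, and
$$
|\Gamma_\tau*F|=s^l\,|(\Gamma_1*F)(\cdot/s)|\le Cs^{l-1}\mathcal E.
$$
In (B.1), write $1+x^\top x'=1+\|x'\|^2+x'^\top(x-x')$. The polynomial is annihilated. The terms of degree two and three in $x-x'$ contribute $O(\bar s\mathcal E)$. By (B.9), the Fourier transform of $-c_0\|x\|$ away from the origin is $\kappa\|\omega\|^{-D}$ for some $\kappa>0$. This gives the main term.

Part 3 follows from scaling and rotation invariance, with $\psi(u)=\int\mathrm{ReLU}(u-x_1)\,\Gamma_1(dx)$. This function decays rapidly as $u\to-\infty$ because the tails of $\Gamma_1$ do. The same holds as $u\to+\infty$, because $\Gamma_1$ annihilates affine functions. Finally, $\psi$ differs from ReLU by a continuously differentiable function, so it is nonzero. $\square$

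#### Proof of Lemma B.4

We show that each property fails with probability at most $C\Lambda^{-3}$.

**(R1).** Convolve $f_0(\cdot,a)$ with an even smooth mollifier supported in the ball of radius $\ell$. Multiply by a fixed smooth cutoff equal to one on $\mathcal X$, and call the result $F$.

At a point $x$, a neuron is unchanged by mollification and has no derivatives of order two or more, unless its kink passes within $\ell$ of $x$. This event has probability at most $\ell$. On it, the change is $O(\ell)$ and derivatives of order $l\ge1$ are $O(\ell^{1-l})$. The heads are independent and centered, so
$$
\mathbb E\|f_0-F\|^2_{L^2(\mathcal X)}\le C\ell^3,\qquad\mathbb E\|F\|_{H^l}^2\le C\ell^{3-2l}\quad\text{for integers }l\ge2.
$$
Since $D\ge4$, we have $\ell^D\|F\|_{H^{D/2}}^2\le\ell^4\|F\|^2_{H^2}+\ell^{2D}\|F\|^2_{H^D}$. The right side has expectation at most $C\ell^3$. Apply Markov's inequality and a union bound over stages and actions.

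**(R2).** For a uniformly bounded VC-subgraph class, the expected uniform deviation of an average of $m$ independent terms is $O(m^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For fixed actions, the summands of $f_0/\sqrt m$, of the tangent kernel and of the strip count form bounded semialgebraic families. Their complexity depends only on $d$, so the bound applies. Markov's inequality and a union bound over at most $HA^2$ choices finish the proof.

**(R3).** Fix $I$ and $\tau$. Then $\ell/\Lambda\le s\le\bar s$, and
$$
G_\tau(x,a)=\sum_iU_{a,i}\,\gamma_i(x),\qquad\gamma_i(x)=\frac{\psi((w_i^\top x+b_i)/s)}{\varsigma\sqrt{ms}}.
$$
We have $|\gamma_i|\le C/\sqrt{ms}$. Since $|w_i^\top x|\le\sqrt d/2$, the sum $\sum_i\gamma_i^2$ has mean $1+O(s)$ and variance $O(1/(ms))$. Given the hidden parameters, the actions are independent. The Berry–Esseen theorem therefore gives, uniformly in $x$ and $z$,
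$$
\mathbb P\{G_\tau(x,a)\le z_a\ \forall a\}=\prod_a\Phi(z_a)+O\big(As+A/\sqrt{ms}\big).
$$

Put $\xi=\Lambda^{-4}$. Bound the indicator from above and below by $\xi^{-1}$-Lipschitz functions of $\max_a(G_\tau(x,a)-z_a)$ that agree with it when this maximum lies outside $[-\xi,\xi]$. Their expectations are within $CA\xi$ of $\prod_a\Phi(z_a)$.

For every value of the $i$th neuron, the average of $|\gamma_i|$ over $I$ is at most $C\sqrt{s/m}/\rho$. To see this, integrate first along a coordinate in which $w_i$ has magnitude at least $d^{-1/2}$. By McDiarmid's inequality, the cell average of either surrogate deviates from its mean by more than $\xi$ with probability at most
$$
2\exp(-c\xi^4\rho^2/s)\le2\exp(-c\Lambda^{76}).
$$
Take a union bound over stages, cells, $\tau\in\mathcal G$, and all $z$ for which each $\Phi(z_a)$ is a multiple of $\xi$. There are $\exp(O(\Lambda\log\Lambda))$ choices. Monotonicity extends the estimate to all $z$, with total error at most $CA\xi\le\Lambda^{-2}$. $\square$

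#### Proof of Lemma B.5

Let $F$ be bounded, let $u_t\in\mathcal H$, and suppose that $u_{t+1}=u_t-\eta\mathcal K_j(F+u_t)$. We have $\langle\mathcal K_jf,u\rangle_{\mathcal H}=\langle f,u\rangle_j$ and $\eta\|\mathcal K_jf\|_{\mathcal H}^2\le\frac12\|f\|_j^2$. Expanding the square gives, for every $u^*\in\mathcal H$,
$$
\|u_{t+1}-u^*\|_{\mathcal H}^2+\frac\eta2\|F+u_t\|_j^2\le\|u_t-u^*\|_{\mathcal H}^2+\eta\|F+u^*\|_j^2. \tag{B.10}
$$
Also $0\preceq\eta\mathcal K_j\preceq\frac12$ on $L^2(\mu_j)$, so $\|F+u_t\|_j$ does not increase within a round.

*Part 1.* Start from $u=0$ and take $u^*=0$. Summing (B.10) gives $\|u_t\|_{\mathcal H}\le\ell^{-D/2}\|F\|_\infty$. Now use $\|u\|_\infty\le C\|u\|_{\mathcal H}$.

*Part 2.* Take $F=g_0$, and let $u^*$ be $-\alpha$ times the function in (R1). Sum (B.10) over all steps. Lemma B.1 and $\mu_j\le L$ give
$$
\frac1{KS}\sum_t\|g_t\|^2_{j(t)}\le CL\alpha^2\Lambda^5\ell^3\le C\Lambda^8.
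$$
Some step in the first half of round $j$ therefore has $\|g_t\|_j^2\le CK\Lambda^8$. This bounds $\|g_{jS}\|_j$. At least $S/2$ steps remain, and $\lambda(1-\eta\lambda)^S\le1/(\eta S)=K\ell^D$ on the spectrum of $\mathcal K_j$. Hence
$$
\|\mathcal K_jg_{jS}\|^2_{\mathcal H}=\langle g_{jS},\mathcal K_jg_{jS}\rangle_j\le CK^2\Lambda^8\ell^D.
$$

*Part 3.* Extend $y_j$ to a $C\Lambda$-Lipschitz function with fixed compact support, and mollify it at scale $\ell$. The result $u^*$ satisfies $\|u^*-y_j\|_\infty\le C\Lambda\ell$ and, by Lemma B.1, $\|u^*\|_{\mathcal H}\le C\Lambda\ell^{1-D/2}$.

Apply (B.10) within round $j$, with $F=-y_j$. It shows that $\|q_t\|_{\mathcal H}$ grows by at most $C\Lambda\ell^{1-D/2}$ per round, which is the first bound. It also gives $\frac{\eta S}2\|q_{jS}-y_j\|_j^2\le C\Lambda^4\ell^{2-D}$. Since $\eta S=\ell^{-D}/K$, the second bound follows. $\square$

#### Proof of Lemma B.6

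**Sampling.** Let $v_{\theta'}$ be the clipped maximum of a critic with parameters $\theta'$. Consider the following functions of a record:
$$
\frac{A\chi}\varepsilon\,\mathbf 1\{a=a_0\}\,k(x_0,x)\Big[f_\theta(x,a)-\frac{r+v_{\theta'}(x')}\alpha\Big].
$$
They are indexed by $a_0$, $x_0$, and parameter vectors $\theta,\theta'$ with entries in $[-m,m]$. They are bounded by $m^3$ and are Lipschitz in $(x_0,\theta,\theta')$ with a constant polynomial in $m$. There are $O(m\Lambda)$ parameters, so the class has a uniform $1/m$-net of size at most $e^{m^2}$.

Given the past, the $n$ records of a collection batch at one stage are independent, and so are the $n$ draws of a minibatch. Apply Hoeffding's inequality with $n=m^{10}$, and take a union bound over the net, the batches and the minibatches. With probability at least $1-1/\Lambda$, every minibatch average in round $j$ is uniformly within $C/m$ of
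$$
\Big[\mathcal K_j\big(f_\theta-\alpha^{-1}\mathcal T_hv_{\theta'}\big)(\cdot,a_0)\Big](x_0).
$$
Here we used $\mathbb P\{\chi=1,a=a_0\mid x\}=\varepsilon/A$. Work on this event.

**Linearization.** Let $f_t$ be a stage's normalized network after $t$ steps. We argue by induction, in order of execution, with the hypothesis that $|f_t|\le\ell^{-D}$ on $\mathcal X$ at all stages so far.

Since $B+1\le\alpha\le\ell^{-2}$, the weighted residuals in (4.1) are at most $\ell^{-D-1}$. Up to and including the next step, each neuron parameter therefore moves in total by at most
$$
\frac{CKS\,\ell^{-D-1}}{\sqrt m}\le C\ell^{13D-1}.
$$
The output biases stay below $m$ in magnitude, so the sampling bound applies. Preactivations move by at most $m^{-1/3}=\ell^{10D}$. By (R2), at any state at most a fraction $2m^{-1/3}$ of the gates differ from their initial values.

Consequently, the inner product of two parameter gradients, taken anywhere along the update segment, is within $Cm^{-1/3}$ of $k(x,x')\mathbf 1\{a=a'\}$. Integrating along the segment gives
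$$
f_{t+1}=f_t-\eta\mathcal K_{j(t)}\big(f_t-y_{j(t)}/\alpha\big)+\xi_t,\qquad\|\xi_t\|_\infty\le C\ell^{9D-1}.
$$
The function $(g_t+q_t)/\alpha$ satisfies the same recursion without $\xi_t$. By Lemma B.5(1),
$$
\|\alpha f_{t+1}-g_{t+1}-q_{t+1}\|_\infty\le C\alpha KS\,\ell^{-D/2}\ell^{9D-1}\le\ell.
$$
Finally, (R2) and Lemma B.5(1),(3) give $|g_{t+1}+q_{t+1}|/\alpha\le C\Lambda^5\ell^{-D/2}$. Thus $|f_{t+1}|\le\ell^{-D}$, which closes the induction. $\square$

#### Proof of Lemma B.7

Let $u=\min\{1,\max_ay_a\}$. By monotonicity, it suffices to treat two actions with values $Y_1=u+\sigma Z_1$ and $Y_2=-B+\sigma Z_2$. Put $\omega=(B-1)/\sigma$. Then
$$
\mathbb E\,\mathrm{clip}(\max\{Y_1,Y_2\})-u=\int_{-B}^B\mathbb P\{Y_1\le z<Y_2\}\,dz-\int_{B-u}^{B+u}\bar\Phi(z/\sigma)\,dz.
$$
The second integral equals $u-\mathbb E\,\mathrm{clip}(Y_1)$, and it is at most $2\bar\Phi(\omega)$.

In the first integral, restrict to those $z$ for which both $1-z$ and $z+B$ are at most $0.6(B-1)$. They form an interval of length $0.2B-2.2$, on which the integrand is at least $\bar\Phi(0.6\omega)^2$.

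The ratio $\bar\Phi(0.6\omega)^2/\bar\Phi(\omega)$ is positive and continuous on $[0,\infty)$. It tends to infinity, because $2(0.6)^2<1$. Its infimum $c_*$ is therefore positive, and $B=11+10/c_*$ gives the first claim.

For the second claim, note that $\mathrm{smax}_\sigma(y)\ge\mathbb E\,\mathrm{clip}(-B+\sigma\max\{Z_1,Z_2\})$. As $\sigma\to\infty$, the right side tends to $\frac34B-\frac14B>1$. $\square$
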